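# ON STRONGLY MONOTONE VECTOR VARIATIONAL INEQUALITIES OVER NONCONVEX AND DISCRETE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Vector Variational Inequality whose $\ell$ operators are strongly monotone and Lipschitz, with condition number $\kappa$, on a bounded convex subset of a Hilbert space. The domain is an arbitrary part of this subset. The solution set has box dimension at most $d=2\ell+O(\kappa\sqrt{\ell\ln 2\ell}+\kappa^2\ln 2\ell)$, and the coefficient 2 is optimal. Relaxation–penalization with any exponent below $1/d$ preserves the solutions for almost every feasible right-hand side. For fixed $\ell,\kappa$ and polynomially bounded operators, a 0–1 problem has polynomially many solutions. For affine integer data they can all be found in pseudo-polynomial time, provided that $\ell+1$ linear inequalities can be solved over the domain in such time.

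*Key words.* Vector Variational Inequalities, generalized systems, relaxation, penalization, Combinatorial Optimization.

## 1. Introduction

Vector Variational Inequalities were introduced in [9]. On a convex domain they reduce, by separation, to a family of scalar inequalities indexed by a simplex, and the theory of the strongly monotone case rests on this reduction [12]. On a nonconvex or discrete domain the reduction fails.

Antoni and Giannessi [1], extending [10], replace a 0–1 Vector Variational Inequality with a relaxed and penalized continuous problem. They ask for meaningful bounds on the penalty coefficient, for other penalty functions, and for results beyond finite dimension. The solution method which they outline concerns Vector Optimization only.

The present paper treats these questions for Vector Variational Inequalities with $\ell$ strongly monotone Lipschitz operators. The domain is bounded and otherwise arbitrary, and the operators need not be gradients.

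- In Sect. 2 the dimension of the solution set is bounded by a number $d$ which depends only on $\ell$ and the condition number $\kappa$. For fixed $\kappa$ we have $d=(2+o(1))\ell$ as $\ell\to\infty$, and dimension $2\ell-2$ occurs.
- In Sect. 3 relaxation–penalization with an exponent $\alpha<1/d$ is shown to be exact for almost every feasible right-hand side, with a dimension-free estimate of the coefficient. No such estimate holds for $\alpha>1/(2\ell)$.
- In Sect. 4 the domain is binary, and $\ell,\kappa$ are fixed. The number of solutions is polynomial in the number of variables and the magnitude of the operators. For affine integer data we compute all solutions in pseudo-polynomial time on, for instance, knapsack sets, paths of acyclic networks and spanning trees. Minimization with data of the same kind is NP-hard already for $\ell=1$.

The best dependence on $\kappa$ is not determined. For fixed $\ell\ge2$, the optimal exponent in the count of binary solutions grows at least linearly and at most quadratically in $\kappa$.

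For scalar optimization, exact penalization at almost every right-hand side goes back to Clarke [6]; see also [5]. Exact penalties for Vector Optimization under error bounds are given in [16]. The closest dimension-free estimates known to us are the quasi-orthogonality theorems of Feischl [7] and, for nonlinear strongly monotone equations, of Feischl and Niederkofler [8]. They concern a single operator on nested subspaces. Here, instead, the operator which certifies a solution may change with the competing point.

Lemma 1 adapts a device used by Banaszczyk [3] for lattices. The algorithm combines the perceptron argument [13], the enumeration of guesses in [2], and the linear subproblems of Papadimitriou and Yannakakis [14].

Throughout, $e$ is a vector of ones and $\mathbf B:=\{0,1\}$. A set is *$\varepsilon$-separated* if its distinct points have distance at least $\varepsilon$. Box dimension means upper box dimension, and the constants in $O(\cdot)$ are absolute.

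## 2. The solution set on an arbitrary domain

Let $X$ be a convex subset of a real Hilbert space $\mathcal H$, with diameter $0<D<\infty$. The operators $G_1,\dots,G_\ell:X\to\mathcal H$ satisfy the following hypothesis.

**(H₁)** For all $x,y\in X$ and all $i$,
$$\langle G_i(x)-G_i(y),x-y\rangle\ge\|x-y\|^2,\qquad \|G_i(x)-G_i(y)\|\le\kappa\|x-y\|,\qquad \|G_i(x)\|\le M .$$

The modulus 1 is a normalization, since each $G_i$ may be multiplied by a positive constant without changing the problem below. Note that $\kappa\ge1$ and $D\le 2M$. Put
$$G(y)u:=(\langle G_i(y),u\rangle)_{i=1}^\ell,\qquad F(x;y):=G(y)(y-x),\qquad f(x;y):=\min_iF_i(x;y).$$
Let $C$ be either $\operatorname{int}\mathbf R^\ell_+$ or $\mathbf R^\ell_+\setminus\{0\}$. The Vector Variational Inequality on $K\subseteq X$ asks for $y\in K$ such that the system
$$F(x;y)\in C,\qquad x\in K \tag{2.1}$$
is impossible. Such a $y$ is called a *solution on $K$*. It satisfies $f(x;y)\le0$ for all $x\in K$.

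Call $S\subseteq X$ *consistent* if, for all $x,y\in S$, at least one of $f(x;y)$ and $f(y;x)$ is nonpositive. The solution set on any $K$ is consistent. So is the union of the solution sets on a nested family of domains.

We use the constants
$$L:=\sqrt{2\ln 2\ell},\qquad \beta:=64\kappa L,\qquad d:=2\ell+4\beta\sqrt\ell+3\beta^2. \tag{2.2}$$

**Lemma 1.** *Let $z_1,\dots,z_N$ be points of a Hilbert space. The function $\Theta(z):=\sum_j\exp(-\|z_j-z\|^2/2)$ attains its maximum at a point $\bar z$ of their convex hull. Give $z_j$ the probability $\exp(-\|z_j-\bar z\|^2/2)/\Theta(\bar z)$. A random point $z$ with this law satisfies, for all vectors $w,w_1,\dots,w_\ell$,*
$$\mathbb E\langle w,z-\bar z\rangle^2\le\|w\|^2,\qquad \mathbb E\max_i|\langle w_i,z-\bar z\rangle|\le L\max_i\|w_i\|. \tag{2.3}$$

*Proof.* The convex hull is compact, and projection onto it does not decrease $\Theta$. Hence $\bar z$ exists. The inequality $\Theta(\bar z+w)\le\Theta(\bar z)$ reads
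$$\mathbb E\exp\langle w,z-\bar z\rangle\le\exp(\|w\|^2/2).$$
Averaging it over $\pm tw$ and letting $t\to0$ gives the first assertion. Let $\rho:=\max_i\|w_i\|>0$. By Jensen's inequality, for $t>0$,
$$\exp\big(t\,\mathbb E\max_i|\langle w_i,z-\bar z\rangle|\big)\le2\ell\exp(t^2\rho^2/2).$$
The choice $t=L/\rho$ gives the second assertion. □

**Theorem 1.** *Let (H₁) hold and let $0<\varepsilon\le D$. Every consistent $\varepsilon$-separated set $S\subseteq X$ satisfies*
$$|S|\le\Big(\frac{128LM}{D}\Big)^{\ell}\Big(\frac{4D}{\varepsilon}\Big)^{d}. \tag{2.4}$$
*In particular, the solution set on any $K\subseteq X$ is totally bounded and has box dimension at most $d$.*

*Proof.* We may suppose $S$ finite. For $r,T>0$ put
$$\omega(r,T):=\sup_{a\in X,\ s\in\mathbf R^\ell}\ \sum_{y\in S,\ \|y-a\|\le r}\exp\Big(-\frac{\|G(a)y-s\|^2}{2T^2}\Big).$$
Let $T'<T$, and let $\eta$ be a centred Gaussian vector in $\mathbf R^\ell$ with covariance $(T^2-T'^2)I$. Then
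$$\exp\Big(-\frac{\|v\|^2}{2T^2}\Big)=\Big(\frac T{T'}\Big)^\ell\,\mathbb E\exp\Big(-\frac{\|v-\eta\|^2}{2T'^2}\Big),$$
and consequently
$$\omega(r,T')\ge(T'/T)^\ell\,\omega(r,T). \tag{2.5}$$
With $T_r:=r^2/(64L)$, the main claim is
$$\omega(r/2,T_{r/2})\ge2^{-d}\,\omega(r,T_r). \tag{2.6}$$

Fix $a$ and $s$ such that $S':=\{y\in S:\|y-a\|\le r\}$ is nonempty. Put $T:=T_r$, and let $\Sigma$ be the corresponding sum in the definition of $\omega(r,T)$. Set
$$\lambda:=(4\beta^2+\beta\sqrt\ell)/r^2,$$
and apply Lemma 1 to the points $(\sqrt\lambda\,y,\ G(a)y/T)$, $y\in S'$, of $\mathcal H\times\mathbf R^\ell$. These points depend linearly on $y$. The maximum point is therefore $(\sqrt\lambda\,c,\ G(a)c/T)$ for some $c\in\operatorname{conv}S'$. In particular $c\in X$ and $\|c-a\|\le r$.

Write $u:=y-c$ and $\tau=\tau(y):=G(a)u$. If $\Theta$ denotes the maximum value, the law on $S'$ is
$$\pi(y)=\Theta^{-1}\exp\Big(-\frac{\lambda\|u\|^2}{2}-\frac{\|\tau\|^2}{2T^2}\Big).$$
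Comparison with the value at $(\sqrt\lambda\,a,\ s/T)$ gives
$$\Theta\ge\exp(-\lambda r^2/2)\,\Sigma. \tag{2.7}$$

We first show that $A:=\{y\in S':\|y-c\|\le r/2\}$ has probability at least $1/2$. Put $w_i:=G_i(c)-G_i(a)$ and
$$\xi(y):=\max_i|\langle w_i,y-c\rangle|,\qquad \zeta(x,y):=\max_i|\langle G_i(y)-G_i(a),x-c\rangle| .$$
The vectors $w_i$ and $G_i(y)-G_i(a)$ have norm at most $\kappa r$. Let $x,y$ be independent with law $\pi$. By (2.3), applied for fixed $y$ in the case of $\zeta$,
$$\mathbb E\|\tau\|_\infty\le LT=\frac{r^2}{64},\qquad \max\{\mathbb E\xi,\ \mathbb E\zeta\}\le\frac{L\kappa r}{\sqrt\lambda}\le\frac{r^2}{128}.$$
If $f(x;y)\le0$, then for some $i$
$$\begin{aligned}0\le\langle G_i(y),x-y\rangle={}&\langle G_i(a),x-y\rangle+\langle G_i(y)-G_i(a),x-c\rangle\\&-\langle w_i,y-c\rangle-\langle G_i(y)-G_i(c),y-c\rangle .\end{aligned}$$
The last scalar product is at least $\|y-c\|^2$. By consistency, every pair $x,y\in S'$ thus satisfies
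$$\min\{\|x-c\|^2,\|y-c\|^2\}\le\|\tau(x)\|_\infty+\|\tau(y)\|_\infty+\xi(x)+\xi(y)+\zeta(x,y)+\zeta(y,x).$$
Taking expectations, we find $(1-\pi(A))^2r^2/4\le r^2/16$. Hence $\pi(A)\ge1/2$.

Next we estimate the loss caused by replacing $G(a)$ with $G(c)$. We have
$$h(y):=\frac{\|G(c)u\|^2-\|\tau\|^2}{2T^2}=\frac1{T^2}\sum_i\Big(\tau_i\langle w_i,u\rangle+\frac12\langle w_i,u\rangle^2\Big).$$
For any real function $\psi$ on $S'$, the Cauchy–Schwarz inequality and (2.3) yield
$$\sum_i(\mathbb E[\tau_i\psi])^2=\max_{\|v\|=1}(\mathbb E[\langle v,\tau\rangle\psi])^2\le T^2\,\mathbb E\psi^2 .$$
Apply this to the orthonormal coordinates of $u\mathbf 1_A$ and add. The result is $\sum_i\|\mathbb E[\tau_iu\mathbf 1_A]\|^2\le T^2r^2/4$. Moreover, (2.3) gives $\mathbb E\langle w_i,u\rangle^2\le\kappa^2r^2/\lambda$. Since $\kappa r^2/T=\beta$,
$$\mathbb E[h\mathbf 1_A]\le\frac{\kappa r^2\sqrt\ell}{2T}+\frac{\ell\kappa^2r^2}{2\lambda T^2}=\frac{\beta\sqrt\ell}{2}+\frac{\ell\beta^2}{2\lambda r^2}\le\beta\sqrt\ell .$$
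Use the pair $(c,G(c)c)$ in the definition of $\omega(r/2,T)$. Jensen's inequality on $A$ gives
$$\omega(r/2,T)\ge\sum_{y\in A}\exp\Big(-\frac{\|G(c)u\|^2}{2T^2}\Big)\ge\Theta\,\mathbb E[\exp(-h)\mathbf 1_A]\ge\frac\Theta2\exp(-2\beta\sqrt\ell).$$
By (2.7) and $\beta\ge64$, the last quantity is at least
$$\tfrac12\exp\big(-2\beta^2-\tfrac52\beta\sqrt\ell\big)\,\Sigma\ \ge\ 2^{-3\beta^2-4\beta\sqrt\ell}\,\Sigma .$$
Take the supremum over $a,s$ and apply (2.5) with $T'=T/4=T_{r/2}$. This proves (2.6).

Finally, any $a\in X$, together with $s=G(a)a$, shows that $\omega(D,MD)\ge\exp(-\ell/2)|S|$. Since $T_D<MD$, (2.5) gives
$$\omega(D,T_D)\ge\Big(\frac{D}{128LM}\Big)^\ell|S|.$$
Let $j$ be the least integer with $r:=2^{-j}D<\varepsilon/2$, so that $2^j\le4D/\varepsilon$. A ball of radius $r$ contains at most one point of $S$, whence $\omega(r,T_r)\le1$. Now $j$ applications of (2.6) give (2.4). □

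**Remark 1.** If the $G_i$ are gradients, then at two consistent points $x,y$ one of the potentials differs by at least $\|x-y\|^2/2$. Counting values gives the exponent $2\ell$ at once. Theorem 1 shows that this leading term persists when there are no potentials.

**Example 1.** Divide $n=\ell m$ coordinates into $\ell$ blocks of length $m$, with indicator vectors $e^1,\dots,e^\ell$. On $X=[0,1]^n$ put
$$G_i(y):=y-e/2+4\ell e^i .$$
Then (H₁) holds with $\kappa=1$ and $M=5\ell\sqrt n$. For binary $x,y$,
$$\langle y-e/2,x-y\rangle=-\|x-y\|^2/2. \tag{2.8}$$
For $t\in\{0,\dots,m\}^\ell$, let $y(t)$ have ones in the first $t_i$ places of block $i$ and zeros elsewhere. Then $\|y(t')-y(t)\|^2=\|t'-t\|_1$. If $\sum t'_i\ge\sum t_i$, some difference $t'_i-t_i$ is at least $\|t'-t\|_1/(2\ell)$. Therefore
$$\max_i\langle G_i(y(t)),y(t')-y(t)\rangle\ge\tfrac32\|t'-t\|_1. \tag{2.9}$$
Thus every point of $K:=\{y(t):\sum t_i=m\}$ is a solution on $K$. For fixed $\ell$, their number is of order $n^{\ell-1}$.

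The same computation applies in $L^2(0,1)^\ell$, with $y(t)=(\mathbf 1_{[0,t_i]})_i$ and $t$ in the unit simplex. The solution set then has box dimension $2\ell-2$.

**Example 2.** Index coordinates by the non-root nodes of a complete binary tree of depth $k$. Represent each leaf by the indicator of its path from the root. Let $J$ rotate the plane of each pair of siblings by a right angle. Then $J$ is a skew isometry, and distinct leaves satisfy $\langle Jy,x\rangle=\pm1$ and $\|x-y\|^2\le2k$.

For each $j=0,\dots,m-1$, choose a leaf and write its vector $3^j$ times. The concatenations form a set $K\subseteq\mathbf B^n$ with $|K|=2^{km}$ and $n<2^k3^m$. Let $J$ act on every copy, and put
$$G_{1,2}(y):=y-e/2\pm3kJy .$$
Then (H₁) holds on the cube with $\kappa=\sqrt{1+9k^2}$ and $M=4k\sqrt n$. If $j$ is the largest index at which $x,y\in K$ differ, then
$$|\langle Jy,x\rangle|>3^j/2,\qquad \|x-y\|^2<3k\cdot3^j .$$
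By (2.8), every point of $K$ is a solution. Their number exceeds $(n/2^k)^{k\log_32}$, and $k\log_32>\kappa/6$. So the exponent in (2.4) must grow at least linearly in $\kappa$, already for $\ell=2$.

## 3. Relaxation–penalization

Let $Z\subseteq X$ and $g:Z\to\mathbf R$ be arbitrary. Denote by $\mathcal P(b)$ the Vector Variational Inequality on
$$K(b):=\{z\in Z:g(z)\le b\},$$
and call $b$ *feasible* if $K(b)\neq\emptyset$. Several constraints are covered by taking $g$ to be their maximum. The relaxation and the penalty are subject to one hypothesis.

**(H₂)** For each $b$ we have $K(b)\subseteq X_b\subseteq X$, and $\delta_b:X_b\to\mathbf R_+$ vanishes exactly on $K(b)$. For every $x\in X_b$ there is $z\in Z$ with
$$\|x-z\|\le\delta_b(x),\qquad g(z)\le b+\delta_b(x).$$

This requires no constraint qualification. It holds in both of the following cases.

(a) The inequality is relaxed: $X_b=Z$ and $\delta_b=\max\{g-b,0\}$.

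(b) The set $Z$ is relaxed, as in [1]. Here $Z$ is closed, $g$ is 1-Lipschitz on $X$, $X_b=\{x\in X:g(x)\le b\}$ and $\delta_b=2\operatorname{dist}(\cdot,Z)$.

Fix $0<\alpha\le1$. Problem $\mathcal P(b,\mu)$ asks for $y\in X_b$ such that the system
$$F(x;y)+\mu\big(\delta_b(y)^\alpha-\delta_b(x)^\alpha\big)e\in C,\qquad x\in X_b \tag{3.1}$$
is impossible. Let $\mu^*(b)\in[0,+\infty]$ be the infimum of the $\mu_0\ge0$ such that $\mathcal P(b)$ and $\mathcal P(b,\mu)$ have the same solution set, possibly empty, for every $\mu>\mu_0$.

Put $\Lambda:=M+\kappa D$. Let $N(\varepsilon)$ be the largest cardinality of a consistent $\varepsilon$-separated subset of $Z$.

**Theorem 2.** *Let (H₁) and (H₂) hold, and put $p:=1/\alpha$. For every $t>0$, the set of feasible $b$ with $\mu^*(b)>\Lambda D^{1-\alpha}+t$ has outer Lebesgue measure at most*
$$4\Big(\frac\Lambda t\Big)^p\int_0^D p\,\varepsilon^{p-1}N(\varepsilon)\,d\varepsilon. \tag{3.2}$$
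*If $\alpha<1/d$, this is at most*
$$\frac{4^{d+1}p}{p-d}\Big(\frac{128LM}{D}\Big)^\ell\Big(\frac{\Lambda D}{t}\Big)^p. \tag{3.3}$$
*In that case $\mu^*(b)$ is finite for almost every feasible $b$.*

*Proof.* The function $f$ is $\Lambda$-Lipschitz in each variable, and $|f|\le\Lambda D$. The point $z$ of (H₂) satisfies $\|x-z\|\le D^{1-\alpha}\delta_b(x)^\alpha$. For a value $b$ as in the statement, choose $\mu>\Lambda D^{1-\alpha}+t$ at which the solution sets differ. There are two cases.

(I) Some $y$ solves $\mathcal P(b)$ but not $\mathcal P(b,\mu)$. Let $x$ satisfy (3.1). Then $\delta:=\delta_b(x)>0$ and $f(x;y)\ge\mu\delta^\alpha$. Applying (H₂) to $x$, we obtain
$$z\in K(b+\delta),\qquad f(z;y)\ge t\delta^\alpha .$$

(II) Some $y$ solves $\mathcal P(b,\mu)$ but not $\mathcal P(b)$. Then $\delta:=\delta_b(y)>0$, and $f(x;y)\le-\mu\delta^\alpha$ for all $x\in K(b)$. Applying (H₂) to $y$, we obtain
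$$z\in K(b+\delta),\qquad f(x;z)\le-t\delta^\alpha\quad\forall x\in K(b).$$

In either case attach to $b$ the interval $(b,b+\delta)$ and the number $\varepsilon:=t\delta^\alpha/\Lambda$. Note that $\varepsilon\le D$.

Consider finitely many disjoint intervals arising from the same case, numbered from left to right. For $k<j$ we have $K(b_k+\delta_k)\subseteq K(b_j)$.

In case (I), this gives $f(y_k;y_j)\le0$ and $f(z_k;y_j)\le0$. Hence the points $y_k$ form a consistent set, and
$$\Lambda\varepsilon_k\le f(z_k;y_k)-f(z_k;y_j)\le\Lambda\|y_k-y_j\| .$$
In case (II), it gives $f(z_k;z_j)\le-\Lambda\varepsilon_j$. Hence the points $z_k$ form a consistent set, and $\|z_k-z_j\|\ge\varepsilon_j$.

In both cases, at most $N(\varepsilon)$ indices satisfy $\varepsilon_k\ge\varepsilon$. Therefore
$$\sum_k\delta_k=\Big(\frac\Lambda t\Big)^p\sum_k\varepsilon_k^p\le\Big(\frac\Lambda t\Big)^p\int_0^Dp\,\varepsilon^{p-1}N(\varepsilon)\,d\varepsilon. \tag{3.4}$$

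Let $V$ be the union of all intervals arising from one case. Only countably many of their left endpoints lie outside $V$, because the intervals attached to such endpoints are pairwise disjoint. Every compact subset of $V$ has a minimal finite cover by the intervals, and such a cover splits into two disjoint families. Thus the measure of $V$ is at most twice the right side of (3.4). Adding the two cases gives (3.2), and Theorem 1 gives (3.3). □

**Example 3.** We show that, for $\alpha>1/(2\ell)$, there is no estimate tending to zero as $t\to\infty$ and depending only on $\ell,\kappa,M,D,\alpha$.

In the notation of Example 1, list $\{1,\dots,m\}^\ell$ as $t^0,\dots,t^{N-1}$ by nonincreasing sum, where $N=m^\ell$. Give $\mathbf R^n\times\mathbf R^N$ the Euclidean scalar product divided by $m$, and use the operators $(y,w)\mapsto(G_i(y),w)$. With $v_0,\dots,v_{N-1}$ the standard basis of $\mathbf R^N$, let $Z$ consist of the points
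$$y^k:=(y(t^k),v_k),\qquad x^k:=(y(t^k),-\sqrt m\,v_k).$$
Put $g(y^k):=k/N$, $g(x^k):=(k+1)/N$ and $X:=\operatorname{conv}Z$. Then $\kappa=1$, and $M,D$ are bounded in terms of $\ell$.

If $k/N\le b<(k+1)/N$, then $y^k$ solves $\mathcal P(b)$. Indeed, by (2.9), every other $x\in K(b)$ has $f(x;y^k)\le-(3/2-1)/m<0$. On the other hand $f(x^k;y^k)>m^{-1/2}$. In case (a) it follows that
$$\mu^*(b)\ge m^{\ell\alpha-1/2}\qquad\forall b\in[0,1),$$
and the right side is unbounded in $m$.

**Remark 2.** Exceptional values of $b$ do occur. In case (b) take $\ell=1$, $X=[0,1]^2$, $g(x)=x_2$, $G_1(y)=y-(1,0)$ and
$$Z=\{0\}\cup\{(s,\exp(-1/s)):0<s\le1\}.$$
The origin solves $\mathcal P(0)$. It solves no $\mathcal P(0,\mu)$, whatever $\alpha$ is, since $x=(s,0)$ satisfies (3.1) for small $s>0$.

For $\alpha=1$ these data meet the hypotheses of [1, Theorem 2]. That statement therefore needs an additional assumption when $Z$ is infinite: its proof uses that projection onto $Z$ preserves the remaining constraints.

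## 4. The case of a binary domain

From now on $X=[0,1]^n$ and $Z\subseteq\mathbf B^n$.

**Corollary 1.** *Let (H₁) hold, and put $N_1:=(128LM/\sqrt n)^\ell(16n)^{d/2}$.*

(i) *For any $g$, the problems $\mathcal P(b)$, $b\in\mathbf R$, have altogether at most $N_1$ solutions.*

(ii) *Let $Z=\mathbf B^n$, let $g$ be 1-Lipschitz on $X$, and take $X_b=\{x\in X:g(x)\le b\}$, $\delta_b(x)=2x^T(e-x)$ and $\alpha=1$. For every $\eta>0$, all feasible $b$ outside a set of outer measure at most $\eta$ satisfy*
$$\mu^*(b)\le(M+\kappa\sqrt n)\big(1+4\sqrt n\,N_1/\eta\big).$$

*Proof.* The set $Z$ is 1-separated. Theorem 1 therefore gives (i), and also $N(\varepsilon)\le N_1$ for every $\varepsilon$. A nearest binary point $z$ to $x$ satisfies $\|x-z\|\le\|x-z\|_1\le2x^T(e-x)$. Hence (H₂) holds in (ii), and (3.2) applies. □

For fixed $\ell,\kappa$, the quadratic penalty of [1] thus has a coefficient polynomial in $n$, $M$ and $1/\eta$ outside the exceptional set.

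We now turn to computing the solutions on $Z$. Access to $Z$ is through a *linear oracle*. Given at most $\ell+1$ linear inequalities with integer coefficients, it returns a point of $Z$ satisfying them, or reports that there is none. Since $x^T(e-x)=0$ on $\mathbf B^n$, a constraint on a distance is linear there:
$$\|x-c\|^2=\langle e-2c,x\rangle+\|c\|^2,\qquad x\in\mathbf B^n. \tag{4.1}$$

**Theorem 3.** *Let (H₁) hold with given integers $\kappa$ and $M$. A list of binary points containing every solution on $Z$ can be computed with*
$$M^\ell(2n)^{O(\ell\kappa^2\ln2\ell)}$$
*calls of the linear oracle, evaluations of $G$ and arithmetic operations, including comparisons and integer parts. The coefficients of the variables in each call are $O(n(M+\ell\kappa^2))$.*

*Proof.* Fix a solution $y$. We describe a procedure which reconstructs $y$ and consults it only through questions with few possible answers. The algorithm tries all sequences of answers.

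Put $Q:=\ell\kappa^2$, and let $r_0$ be the least power of 2 with $r_0^2\ge n$. There is one phase for each $r=r_0,r_0/2,\dots,1/2$. In that phase $T:=r^2/24\ge1/96$. The procedure keeps a point $c\in X$, vectors $\gamma_1,\dots,\gamma_\ell$ and numbers $s_1,\dots,s_\ell$ such that
$$\Psi:=\|y-c\|^2+\frac1Q\sum_j\|G_j(y)-\gamma_j\|^2\le2r^2, \tag{4.2}$$
$$|\langle\gamma_j,y\rangle-s_j|\le T,\qquad j=1,\dots,\ell. \tag{4.3}$$
From (4.2) we get
$$\|\gamma_j-G_j(c)\|\le\|\gamma_j-G_j(y)\|+\kappa\|y-c\|\le\sqrt{2Q\Psi}\le2r\sqrt Q. \tag{4.4}$$

*Opening.* Every phase opens with $\|y-c\|\le r$ and $\gamma_j=G_j(c)$, which implies (4.2). In the first phase $c=e/2$. Then $|\langle\gamma_j,y-c\rangle|\le M\sqrt n/2\le12MT$. So for each $j$ one of $12M$ known values of $s_j$ satisfies (4.3), and we ask which.

*A step.* Ask whether $\|y-c\|\le r/2$. If so, close the phase. Otherwise consider the $\ell+1$ inequalities
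$$\|x-c\|^2\le2r^2,\qquad\langle\gamma_j,x\rangle\le s_j+T\quad(j=1,\dots,\ell).$$
They are linear by (4.1), and $y$ satisfies them. Write each as $\langle w,x\rangle\le t$ and submit
$$\langle\lfloor96nw\rfloor,x\rangle\le\lfloor96nt\rfloor$$
to the oracle. The point $y$ satisfies the rounded system. Any binary solution of it violates the original inequalities by at most $1/96\le T$. We therefore receive $x\in Z$ with
$$\|x-c\|\le2r,\qquad\langle\gamma_j,x-y\rangle\le3T\quad(j=1,\dots,\ell).$$

Since $y$ is a solution, there is an $i$ with $\langle G_i(y),x-y\rangle\ge0$. Ask for one, and put $v:=\gamma_i-G_i(c)$ and $q:=x-c$. Then
$$\begin{aligned}\langle y-c,v\rangle+\langle G_i(y)-\gamma_i,q\rangle&=\langle G_i(y)-G_i(c),y-c\rangle+\langle G_i(y)-\gamma_i,x-y\rangle\\&\ge r^2/4-3T=r^2/8 .\end{aligned} \tag{4.5}$$
Let $c'$ be the projection of $c+v/(64Q)$ onto $X$, and let $\gamma_i':=\gamma_i+q/64$. The other $\gamma_j$ and $s_j$ are unchanged. Projection does not increase the distance from $y$. Hence (4.4) and (4.5) give
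$$\Psi'\le\Psi-\frac{r^2}{256Q}+\frac{\|v\|^2}{(64Q)^2}+\frac{\|q\|^2}{64^2Q}\le\Psi-\frac{r^2}{512Q}.$$
So (4.2) is preserved, and a phase has at most $1024Q$ such updates.

Moreover $|\langle q,y-c\rangle|/64\le2\sqrt2\,r^2/64\le2T$. Thus one of the three values
$$s_i'=s_i+\langle q,c\rangle/64+\theta,\qquad\theta\in\{-2T,0,2T\},$$
restores (4.3). Ask which, and repeat the step with the new data.

*Closing.* Now $\|y-c\|\le r/2$. By (4.3) and (4.4),
$$\big|\langle G_j(c),y\rangle-s_j-\langle G_j(c)-\gamma_j,c\rangle\big|\le T+r^2\sqrt Q\le25QT .$$
For each $j$, one of $100Q$ known numbers therefore approximates $\langle G_j(c),y\rangle$ within $T/4$. Ask which, take it as $s_j$, and put $\gamma_j:=G_j(c)$. This opens the next phase. After the last phase $\|y-c\|\le1/4$, and rounding $c$ gives $y$.

*Enumeration.* Try all answers. Abandon a branch if the oracle finds no point or a phase exceeds $1024Q$ updates. Otherwise put the rounding of the final $c$ in the list. Every solution is produced by the branch on which the answers are true for it.

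There are $(12M)^\ell$ initial choices and at most $3+\frac12\log_2n$ phases. Each phase admits at most
$$(3\ell+1)^{1024Q+1}(100Q)^\ell=2^{O(Q\ln2\ell)}$$
sequences of answers. This gives the bound on the work. Finally, on every branch $\|q\|_\infty\le1$, so that $\|\gamma_j\|_\infty\le M+16Q$. This gives the bound on the coefficients. □

Call the oracle *pseudo-polynomial* if, for fixed $\ell$, its time is polynomial in the length of its input, including the description of $Z$, and in the largest modulus of a coefficient of the variables.

**Corollary 2.** *Fix positive integers $\ell$ and $\kappa$. Let $G_i(y)=A_iy+a_i$, where $A_i\ne0$ and $a_i$ have integer entries of modulus at most $U$, and*
$$\langle A_ix,x\rangle\ge\|A_i\|\,\|x\|^2/\kappa\qquad\forall x\in\mathbf R^n .$$
*If $Z$ has a pseudo-polynomial linear oracle, then the entire solution set on $Z$, for either cone $C$, can be computed in time polynomial in $n$, $U$ and the length of the description of $Z$.*

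*Proof.* The integer $q_i:=\lfloor\|A_i\|\rfloor\in[1,nU]$ is found by testing the matrices $j^2I-A_i^TA_i$ for positive definiteness. The operators $\kappa G_i/q_i$ satisfy (H₁) with Lipschitz constant $2\kappa$ and $M=\kappa n(n+1)U$. Apply Theorem 3 to them.

For fixed $\ell,\kappa$, a branch has logarithmically many updates and changes of phase. Each multiplies a common denominator of $c,\gamma_1,\dots,\gamma_\ell$ by a divisor of $64Qq_1\cdots q_\ell$, where now $Q=4\ell\kappa^2$. The $s_j$ are sums of scalar products of such vectors and of rational multiples of $T$ with bounded denominator. Hence all numbers have polynomial length.

It remains to test each listed point $y$. By (4.1), one call with $\|x-y\|^2\le0$ decides whether $y\in Z$. Since $F(x;y)$ is integral, a second call decides (2.1). For the open cone, submit $F_i(x;y)\ge1$ for all $i$. For the other cone, submit $F_i(x;y)\ge0$ for all $i$, together with $\sum_iF_i(x;y)\ge1$. □

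**Remark 3.** Dynamic programming over the values of the $\ell+1$ linear forms gives a pseudo-polynomial oracle for $\mathbf B^n$, and for the paths between two nodes of an acyclic digraph. Storing the least weight for each value allows one further linear constraint with arbitrary rational coefficients.

More generally, it suffices to be able to find a point of $Z$ of prescribed integer weight in pseudo-polynomial time. One then enumerates the values of the forms and merges them into one by positional notation [14]. This covers spanning trees [4].

**Remark 4.** The hypotheses of Corollary 2 do not make minimization easy. Let $\Delta$ be the Laplacian of a simple graph on $n$ nodes. Following [11], consider
$$-x^T\Delta x-2n\,x^T(e-x).$$
Its gradient satisfies those hypotheses with $\kappa=2$ and $U\le4n$. Minimizing it on $\mathbf B^n$ is the maximum cut problem.

Also, the dependence on $M$ cannot be removed. Let $w_j=2^j$ and $G_{1,2}(y)=y-e/2\pm nw$. Then $\kappa=1$, and (2.8) shows that all $2^n$ binary points are solutions on $\mathbf B^n$.

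## 5. Further developments

The main question left open is whether $\kappa^2$ can be replaced by a lower power in Theorem 1. It is connected with a question in harmonic analysis.

Let $P$ be an odd prime and $\psi(t)=\sum_ja_j\sin(2\pi jt/P)$, with $\sum_j|a_j|=1$. Suppose $|\psi(t)|\ge\delta>0$ for $t=1,\dots,P-1$. Consider the unit vectors
$$y(t):=\Big(\sqrt{|a_j|}\,\big(\cos(2\pi jt/P),\ \sin(2\pi jt/P)\big)\Big)_j,\qquad t=0,\dots,P-1.$$
Rotating the $j$-th plane by $\pm\pi/2$, according to the sign of $a_j$, gives a skew isometry $J$ with $\langle Jy(t),y(t')\rangle=\psi(t'-t)$. The vectors are $\delta$-separated, and they are consistent for the two operators $I\pm(2/\delta)J$ on the unit ball. Theorem 1 therefore yields $\delta\le(\ln P)^{-1/2+o(1)}$. The same exponent $1/2$ appears in Sanders' bound for the related Littlewood–Gowers problem [15]. A lower power of $\kappa$ would improve it for these odd functions.

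It also remains open whether the exponent of $n$ in Theorem 3 can be reduced to that of Corollary 1(i), and whether the results extend to uniformly convex Banach spaces.
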